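# A Short Proof of Convergence to Conjectural Equilibrium under No Statistical Surprise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schinkel, Tuinstra and Vermeulen study firms that ignore their competitors, learn about demand by Bayes' rule, and maximize expected current profit. Their model has compact spaces, continuous profits, continuous and positive conjectured densities, and unique optimal decisions. They show that beliefs and decisions converge almost surely to a conjectural equilibrium, provided the objective law of each firm's sales is absolutely continuous with respect to its subjective law. We give a short proof of this theorem under the same assumptions. One identity for the expected squared revision of beliefs yields both the existence of the limit and its equilibrium property. The proof does not invoke the martingale convergence theorem, and it needs no upcrossings, stopping times, law of large numbers or recurrence of observations.

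*Journal of Economic Literature* Classification Numbers: C11, C62, D43, D83.

KEYWORDS: Bayesian learning, Mis-specified models, Conjectural equilibrium, Global stability.

## 1. Introduction

A theory of prices should say how they reach their equilibrium values. If firms set prices themselves, as Arrow (1959) proposed, then prices move when firms change their minds about demand. The stability of the market then depends on whether learning comes to rest.

Schinkel, Tuinstra and Vermeulen (2000), henceforth STV, address this question for Bayesian firms that mistakenly regard themselves as monopolists. They assume compact spaces, continuous primitives, positive conjectured densities and unique optimal decisions. They also assume 'no statistical surprise': a set of histories that a firm considers null is objectively null. Their main result, Theorems 7 and 8, says that beliefs and decisions then converge almost surely to a conjectural equilibrium, in which no observation would alter any firm's belief. A later version appeared in 2002; our comparisons and numbering refer to the 2000 text.

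The proof in STV has two halves. The first produces a limit belief, using the upcrossing inequality and the compactness of the space of beliefs in the Prohorov metric. The second shows that every demand level is approached infinitely often, and follows the Bayes operator along subsequences to identify the limit as a fixed point.

In this paper both halves follow from one identity. Let $M_\tau$ be a firm's estimate at time $\tau$ of a continuous function of the unknown parameter. Adding the next revision $M_{\tau+1}-M_\tau$ to any bounded quantity $Z$ that the firm already knows raises the mean square of $Z$ by exactly the expected squared revision. For $Z=M_\tau$, this shows that expected squared revisions have a finite sum. For $Z$ the gap between $M_\tau$ and its running maximum, it shows that $M_\tau$ converges. The terms of the finite sum tend to zero, so the limit belief expects no revision, and such a belief is an equilibrium.

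The closest earlier work is on correctly specified learning, since that is how each firm sees its own problem. Easley and Kiefer (1988), on whom STV build, obtain limit beliefs by martingale convergence and then study their invariance under updating; see also Aghion, Bolton, Harris and Jullien (1991). Smith and Sørensen (2000) combine martingale convergence with the fact that a Markov process with continuous transitions can only settle at a stationary point. Wu, Amin and Ozdaglar (2022), with finitely many parameters, follow martingale convergence with an analysis in terms of Kullback–Leibler divergence. These routes take the convergence theorem as given and add a second argument for the limit. Here the convergence is proved as well, from the estimate that identifies the limit.

The individual devices are known. Summing squared revisions of beliefs is familiar from Aumann and Maschler (1995). Bect, Bachoc and Ginsbourger (2019) use vanishing expected gains in information to prove consistency of sequential designs. The bound on the expected maximum in Lemma 3 is an inequality of Dubins and Schwarz (1988). We derive it by squaring the queueing recursion of Lindley (1952), as Kingman (1962) did for waiting times; Acciaio et al. (2013) give related pathwise proofs of maximal inequalities. Our contribution is the short, complete proof that these devices provide together.

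Absolute continuity is a strong condition, familiar from Kalai and Lehrer (1993). Without it, mis-specified beliefs may cycle (Nyarko, 1991). Esponda, Pouzo and Yamamoto (2019) and Fudenberg, Lanzani and Strack (2021) study learning without the condition, which we do not attempt.

Sections 2 to 4 set up the model and check its continuity. Section 5 proves the identity and the convergence of beliefs, Section 6 identifies the limit, and Section 7 passes to objective probabilities. The Appendix states the textbook facts that we use. No result of STV is assumed.

## 2. The Model

The model and the four assumptions are those of STV. There are finitely many firms $i\in N$. Firm $i$ has a space $P_i$ of decisions, a space $X_i$ of demands and a space $\Theta_i$ of possible worlds, all non-empty, compact and metric. The space $X_i$ carries a Borel probability measure $\nu_i$ that is positive on every non-empty open set.

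OBJECTIVE AND PERCEIVED DEMAND

At the decision vector $p\in\prod_j P_j$, the demand of firm $i$ has density $f_i(x\mid p)$ with respect to $\nu_i$. The firm itself looks only at its own decision $q\in P_i$. It supposes that in world $\theta\in\Theta_i$ the density is $g_i(x\mid q,\theta)$. Both $f_i$ and $g_i$ are jointly continuous.

EXPECTED PROFITS

A *belief* is a Borel probability measure $\mu$ on $\Theta_i$. We write $C(\Theta_i)$ for the continuous real functions on $\Theta_i$ with the maximum norm, and $\mu(\varphi):=\int\varphi\,d\mu$. Beliefs $\mu_k$ *converge weakly* to $\mu$ if $\mu_k(\varphi)\to\mu(\varphi)$ for all $\varphi\in C(\Theta_i)$.

Profit is a continuous function $\pi_i(q,x)$, and perceived expected profit is

$$
\Pi_i(q,\mu):=\int_{\Theta_i}\int_{X_i}\pi_i(q,x)\,g_i(x\mid q,\theta)\,d\nu_i(x)\,d\mu(\theta).
$$

**Assumption 1.** For each belief $\mu$, the function $\Pi_i(\cdot,\mu)$ has exactly one maximizer $p_i(\mu)$.

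**Assumption 2.** The function $g_i$ is strictly positive.

These two assumptions are in force throughout. Until Section 7 we consider a single firm and drop the index $i$.

## 3. Bayesian updating and conjectural equilibrium

A firm with belief $\mu$ takes decision $p(\mu)$ and forecasts its demand by the positive density

$$
m(\mu,x):=\int_\Theta g(x\mid p(\mu),\theta)\,d\mu(\theta).
$$

On observing $x$ it adopts the belief $B(\mu,x)$ given by Bayes' rule,

$$
B(\mu,x)(\varphi)=\frac{1}{m(\mu,x)}\int_\Theta\varphi(\theta)\,g(x\mid p(\mu),\theta)\,d\mu(\theta). \tag{1}
$$

**Definition 1.** A belief $\mu$ is an *individual conjectural equilibrium* if $B(\mu,x)=\mu$ for every $x\in X$. A *conjectural equilibrium* consists of one such belief for each firm. ◁

The first claim of the next lemma is a case of Berge's maximum theorem. We include its proof.

**Lemma 1.** *Let $\mu_k\to\mu$ weakly and $x_k\to x$. Then $p(\mu_k)\to p(\mu)$, $m(\mu_k,x_k)\to m(\mu,x)$, and $B(\mu_k,x_k)\to B(\mu,x)$ weakly.*

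**Proof.** Let $Y$ be compact and metric, let $F$ be continuous on $Y\times\Theta$, and let $y_k\to y$. Then $F(y_k,\cdot)\to F(y,\cdot)$ uniformly, so

$$
\mu_k\big(F(y_k,\cdot)\big)\to\mu\big(F(y,\cdot)\big). \tag{2}
$$

First take $F(q,\theta)=\int\pi(q,z)\,g(z\mid q,\theta)\,d\nu(z)$, which is continuous by bounded convergence. Suppose a subsequence of $p(\mu_k)$ tends to $q$. Along it, (2) turns $\Pi(p(\mu_k),\mu_k)\ge\Pi(p(\mu),\mu_k)$ into $\Pi(q,\mu)\ge\Pi(p(\mu),\mu)$. So $q=p(\mu)$ by Assumption 1. As $P$ is compact, $p(\mu_k)\to p(\mu)$.

Next take $F=\varphi g$ and $y_k=(x_k,p(\mu_k))$. Then (2) gives convergence of the integral in (1) and, for $\varphi=1$, of the positive denominator. ◁

## 4. The learning process

The firm starts from an arbitrary prior $\mu_0$. Along a history of demands $h=(x_1,x_2,\dots)\in H:=X^{\mathbb N}$, its decisions and beliefs are

$$
p_\tau:=p(\mu_\tau),\qquad \mu_{\tau+1}:=B(\mu_\tau,x_{\tau+1}),\qquad \tau=0,1,\dots
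$$

By Lemma 1 and induction, $\mu_\tau$ and $p_\tau$ depend continuously on $h_\tau:=(x_1,\dots,x_\tau)$.

The *subjective law* $\lambda$ is the probability measure on $H$ under which $x_{\tau+1}$ has density $m(\mu_\tau,\cdot)$ given $h_\tau$. Writing $\mathbb E$ for expectation under $\lambda$, this means that

$$
\mathbb E\,\psi(h_\tau,x_{\tau+1})=\mathbb E\int_X\psi(h_\tau,x)\,m(\mu_\tau,x)\,d\nu(x) \tag{3}
$$

for all bounded Borel functions $\psi$.

## 5. Convergence of beliefs and decisions

Fix $\varphi\in C(\Theta)$. Define the *revision* and the *expected squared revision* by

$$
r_\varphi(\mu,x):=B(\mu,x)(\varphi)-\mu(\varphi),\qquad
W_\varphi(\mu):=\int_X r_\varphi(\mu,x)^2\,m(\mu,x)\,d\nu(x).
$$

The integrand is bounded, and it is continuous by Lemma 1. By bounded convergence, $W_\varphi(\mu_k)\to W_\varphi(\mu)$ whenever $\mu_k\to\mu$ weakly.

Put $M_\tau:=\mu_\tau(\varphi)$. Then $|M_\tau|\le\|\varphi\|$ and $M_{\tau+1}-M_\tau=r_\varphi(\mu_\tau,x_{\tau+1})$.

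**Lemma 2.** *For all $\tau$ we have $\mathbb E M_\tau=M_0$, and every bounded Borel function $Z$ of $h_\tau$ satisfies*

$$
\mathbb E\,(Z+M_{\tau+1}-M_\tau)^2=\mathbb E Z^2+\mathbb E\,W_\varphi(\mu_\tau). \tag{4}
$$

*Moreover,*

$$
\sum_{\tau=0}^\infty\mathbb E\,W_\varphi(\mu_\tau)\le\|\varphi\|^2. \tag{5}
$$

**Proof.** Multiply (1) by $m(\mu,x)$ and integrate over $x$. Since $g$ is a density in $x$, Fubini's theorem shows that the result is $\mu(\varphi)$. Hence $\int r_\varphi(\mu,x)\,m(\mu,x)\,d\nu(x)=0$, and (3) gives

$$
\mathbb E\big[Z\,(M_{\tau+1}-M_\tau)\big]=0,\qquad \mathbb E\,(M_{\tau+1}-M_\tau)^2=\mathbb E\,W_\varphi(\mu_\tau).
$$

The case $Z=1$ proves the first claim, and expanding the square proves (4). For $Z=M_\tau$, (4) reads $\mathbb E\,W_\varphi(\mu_\tau)=\mathbb E M_{\tau+1}^2-\mathbb E M_\tau^2$. Summing over $\tau$ gives (5). ◁

A second choice of $Z$ gives convergence.

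**Lemma 3.** *The sequence $M_\tau$ converges $\lambda$-almost surely.*

**Proof.** Fix $s$ and let $\varepsilon_s:=\sum_{\tau\ge s}\mathbb E\,W_\varphi(\mu_\tau)$. For $\tau\ge s$ put $Z_\tau:=M_\tau-\max_{s\le t\le\tau}M_t$. Then

$$
Z_s=0,\qquad Z_{\tau+1}=\min\{Z_\tau+M_{\tau+1}-M_\tau,\;0\}.
$$

Truncation at zero cannot increase a square, so (4) gives $\mathbb E Z_{\tau+1}^2\le\mathbb E Z_\tau^2+\mathbb E\,W_\varphi(\mu_\tau)$. Therefore $\mathbb E Z_\tau^2\le\varepsilon_s$, and

$$
\mathbb E\max_{s\le t\le\tau}M_t=M_0-\mathbb E Z_\tau\le M_0+\sqrt{\varepsilon_s}.
$$

Letting $\tau\to\infty$, we find $\mathbb E\limsup_t M_t\le\mathbb E\sup_{t\ge s}M_t\le M_0+\sqrt{\varepsilon_s}$. By (5), $\varepsilon_s\to0$, so $\mathbb E\limsup_t M_t\le M_0$.

The same inequality for $-\varphi$ says that $\mathbb E\liminf_t M_t\ge M_0$. Thus the non-negative variable $\limsup_t M_t-\liminf_t M_t$ has expectation zero, and vanishes almost surely. ◁

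Choose a dense sequence $\varphi_1,\varphi_2,\dots$ in $C(\Theta)$. Let $S$ be the Borel set of histories along which, for every $j$,

$$
\mu_\tau(\varphi_j)\ \text{converges}\qquad\text{and}\qquad\sum_{\tau=0}^\infty W_{\varphi_j}(\mu_\tau)<\infty. \tag{6}
$$

For each $j$, the first property holds almost surely by Lemma 3 and the second by (5). So $\lambda(S)=1$. The remaining arguments for a single firm are deterministic.

**Theorem 1.** *Under Assumptions 1 and 2, along every history in $S$ the beliefs $\mu_\tau$ converge weakly to a belief $\mu_\infty$, and $p_\tau\to p(\mu_\infty)$.*

**Proof.** We have $|\mu_\tau(\varphi)-\mu_\tau(\varphi_j)|\le\|\varphi-\varphi_j\|$ for all $\tau$. So by (6) and density, $\mu_\tau(\varphi)$ is a Cauchy sequence for every $\varphi\in C(\Theta)$. Its limit is a positive linear functional of $\varphi$ that equals $1$ at $\varphi=1$. By the Riesz representation theorem, this functional is a belief $\mu_\infty$. Lemma 1 gives the convergence of decisions. ◁

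## 6. The nature of the limit

**Theorem 2.** *Under Assumptions 1 and 2, along every history in $S$ the belief $\mu_\infty$ is an individual conjectural equilibrium.*

**Proof.** The terms of the series in (6) tend to zero, so

$$
W_{\varphi_j}(\mu_\infty)=\lim_{\tau\to\infty}W_{\varphi_j}(\mu_\tau)=0\qquad\text{for all }j.
$$

The integrand that defines $W_{\varphi_j}(\mu_\infty)$ is non-negative and continuous in $x$, and $\nu$ is positive on non-empty open sets. The integrand therefore vanishes at every $x$. As $m>0$, we get $B(\mu_\infty,x)(\varphi_j)=\mu_\infty(\varphi_j)$ for all $x$ and $j$. By density, $B(\mu_\infty,x)=\mu_\infty$ for all $x$. ◁

**Remark.** The function $W_\varphi$ averages over all demands the firm might see next, whether or not they occur. This is why we need not show that the realized demands return to every region of $X$. ◁

**Example 1.** In the two-world example of STV there are two demand levels. The first has probability $\frac13$ in world $\theta_1$ and $\frac12$ in world $\theta_2$. Let $\varphi$ be the indicator of $\theta_1$ and let $a=\mu(\varphi)$. A direct computation gives

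$$
W_\varphi(\mu)=\frac{a^2(1-a)^2}{9-a^2}.
$$

The limit belief must make this zero, so it is certain of one of the two worlds. ◁

Certainty in the limit holds more generally when worlds are identified.

**Assumption 3.** For every decision $q$, distinct worlds $\theta$ give distinct functions $g(\cdot\mid q,\theta)$.

**Corollary 1.** *Under Assumptions 1 and 2, along every history in $S$ all worlds in the support of $\mu_\infty$ give the same demand density at the decision $p(\mu_\infty)$. If Assumption 3 also holds, $\mu_\infty$ is a Dirac measure.*

**Proof.** Fix $x$ and take $\varphi=g(x\mid p(\mu_\infty),\cdot)$. By (1), the equality $B(\mu_\infty,x)(\varphi)=\mu_\infty(\varphi)$ says that $\mu_\infty(\varphi^2)=\mu_\infty(\varphi)^2$. So $\varphi$ has variance zero, and the closed set $\{\theta:\varphi(\theta)=\mu_\infty(\varphi)\}$ has measure one. It therefore contains the support. Since $x$ was arbitrary, the first claim follows. Under Assumption 3 the support is then a single point. ◁

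## 7. Objective convergence

We restore the index $i$. Let $\rho$ be the objective law of the joint history $(h_i)_{i\in N}$. Under $\rho$, given the past of all firms, $x_{i,\tau+1}$ has density $f_i(\cdot\mid p_\tau)$, where now $p_\tau:=(p_j(\mu_{j\tau}))_{j\in N}$. Any dependence between the firms' simultaneous demands is allowed. Let $\rho_i$ be the marginal of $\rho$ on $H_i$.

**Assumption 4** (no statistical surprise)**.** For every firm $i$, the measure $\rho_i$ is absolutely continuous with respect to $\lambda_i$.

We can now prove the main theorem of STV.

**Theorem 3.** *In the model of Section 2, let Assumptions 1, 2 and 4 hold. Then, $\rho$-almost surely, the beliefs $(\mu_{i\tau})_{i\in N}$ converge weakly to a conjectural equilibrium $(\mu_{i\infty})_{i\in N}$, and the decision vector $p_\tau$ converges to $(p_i(\mu_{i\infty}))_{i\in N}$. If Assumption 3 also holds for every firm, then almost surely each $\mu_{i\infty}$ is a Dirac measure.*

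**Proof.** Let $S_i$ be the set defined by (6) for firm $i$. Since $\lambda_i(S_i)=1$, Assumption 4 gives $\rho_i(S_i)=1$. There are finitely many firms, so with $\rho$-probability one we have $h_i\in S_i$ for all $i$. On this event, Theorems 1 and 2 and Corollary 1 apply to every firm. ◁

**Remark.** STV introduce $\rho_i$ directly through the densities $f_i(\cdot\mid p_\tau)$. Because $p_\tau$ also depends on the rivals' histories, we have defined it as a marginal. The result does not depend on this reading: the conclusions for firm $i$ hold almost surely under every measure that is absolutely continuous with respect to $\lambda_i$. ◁

## References

Acciaio, B., Beiglböck, M., Penkner, F., Schachermayer, W., Temme, J., "A Trajectorial Interpretation of Doob's Martingale Inequalities," *Annals of Applied Probability*, 23, 2013.

Aghion, P., Bolton, P., Harris, C., Jullien, B., "Optimal Learning by Experimentation," *Review of Economic Studies*, 58, 1991.

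Arrow, K.J., "Toward a Theory of Price Adjustment," in: M. Abramovitz et al. (eds.), *The Allocation of Economic Resources*, Stanford University Press, Stanford, 1959.

Aumann, R.J., Maschler, M., *Repeated Games with Incomplete Information*, MIT Press, Cambridge, 1995.

Bect, J., Bachoc, F., Ginsbourger, D., "A Supermartingale Approach to Gaussian Process Based Sequential Design of Experiments," *Bernoulli*, 25, 2019.

Dubins, L.E., Schwarz, G., "A Sharp Inequality for Sub-martingales and Stopping-times," *Astérisque*, 157–158, 1988.

Dudley, R.M., *Real Analysis and Probability*, Cambridge University Press, Cambridge, 2002.

Easley, D., Kiefer, N.M., "Controlling a Stochastic Process with Unknown Parameters," *Econometrica*, 56, 1988.

Esponda, I., Pouzo, D., Yamamoto, Y., "Asymptotic Behavior of Bayesian Learners with Misspecified Models," arXiv:1904.08551, 2019.

Fudenberg, D., Lanzani, G., Strack, P., "Limit Points of Endogenous Misspecified Learning," *Econometrica*, 89, 2021.

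Kalai, E., Lehrer, E., "Rational Learning Leads to Nash Equilibrium," *Econometrica*, 61, 1993.

Kingman, J.F.C., "Some Inequalities for the Queue GI/G/1," *Biometrika*, 49, 1962.

Lindley, D.V., "The Theory of Queues with a Single Server," *Proceedings of the Cambridge Philosophical Society*, 48, 1952.

Nyarko, Y., "Learning in Mis-Specified Models and the Possibility of Cycles," *Journal of Economic Theory*, 55, 1991.

Schinkel, M.P., Tuinstra, J., Vermeulen, D., "Bayesian Learning in Mis-specified Models," working paper, February 2000.

—, "Convergence of Bayesian Learning to General Equilibrium in Mis-specified Models," *Journal of Mathematical Economics*, 38, 2002.

Smith, L., Sørensen, P., "Pathological Outcomes of Observational Learning," *Econometrica*, 68, 2000.

Wu, M., Amin, S., Ozdaglar, A., "Convergence and Stability of Coupled Belief–Strategy Learning Dynamics in Continuous Games," arXiv:2206.05637, 2022.

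## APPENDIX. STANDARD FACTS

Besides elementary integration (Fubini's theorem, and bounded and monotone convergence), we use the following facts; see, for example, Dudley (2002). Let $K$ be a compact metric space.

1. The space $C(K)$ has a countable dense subset.
2. (Riesz) If $L$ is a linear functional on $C(K)$ with $L(1)=1$ and $L(\varphi)\ge0$ for all $\varphi\ge0$, then there is exactly one Borel probability measure $\mu$ on $K$ with $L(\varphi)=\mu(\varphi)$ for all $\varphi\in C(K)$.
3. Every Borel probability measure on $K$ has a support, that is, a smallest closed set of measure one.
4. (Kolmogorov, Ionescu Tulcea) Given Borel transition probabilities from $K^\tau$ to $K$ for $\tau=0,1,\dots$, there is exactly one Borel probability measure on $K^{\mathbb N}$ that has them as its successive conditional distributions. This is used only to define the laws $\lambda_i$ and $\rho$.
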